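# VECTOR SADDLE POINTS FOR PAYOFF-DEPENDENT ORDERS UNDER SEPARATE SEMICONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Sion's saddle point theorem to vector payoffs ordered by cones that vary with the payoff. Let a bounded $\mathbb R^n$-valued function on a product of compact convex sets be naturally quasiconvex-quasiconcave and separately semicontinuous with respect to a cone $C$. Suppose that each player has a field of pointed convex cones with closed graph containing $C$, and that no direction is an improvement for both players. Then an efficient saddle point exists. The proof rests on an approximate fixed point theorem for the payoffs at saddle points of weighted sums, although these payoffs do not form a closed correspondence. Existence can fail if the players share an improving direction on an open set, if half-spaces are allowed and $n=3$, or if quasiconvexity is only componentwise and $n=2$.

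## 1. INTRODUCTION

Let $U$ and $V$ be nonempty compact convex subsets of Hausdorff topological vector spaces, and let $f:U\times V\to\mathbb R^n$. To each $z\in\mathbb R^n$ attach two closed convex cones $D_1(z)$ and $D_2(z)$. At the payoff $z$, the first player regards the nonzero vectors of $-D_1(z)$ as improvements, and the second player those of $D_2(z)$. We look for $(u_0,v_0)\in U\times V$ such that, with $z_0=f(u_0,v_0)$,

$$
(VSP)\quad\begin{cases} f(u,v_0)-z_0\notin -D_1(z_0)\setminus\{0\} & \forall u\in U,\\ f(u_0,v)-z_0\notin D_2(z_0)\setminus\{0\} & \forall v\in V.\end{cases}
$$

Replacing $D_i(z_0)\setminus\{0\}$ by $\operatorname{int}D_i(z_0)$ defines a *weak solution*. For $n=1$ and $D_1=D_2=\mathbb R_+$ this is the ordinary saddle point problem. Sion's theorem [14] solves it without joint continuity, which matters in infinite dimensions: even the inner product is only separately continuous on a weakly compact ball.

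For one fixed cone, vector saddle points go back to Shapley [13]. Existence under cone semicontinuity and generalized convexity was studied by Tanaka [15, 16], Kimura and Tanaka [7], and Chadli and Mahdioui [2]. The last paper assumes proper quasiconvexity and separate cone semicontinuity. On compact sets these hypotheses allow Sion's theorem to be applied to a single weighted sum of the criteria.

That reduction is lost when the trade-off between the criteria depends on their levels, as in the domination structures of Yu [18] (see also [4]). The weight must then suit the payoff that it produces. If $f$ is jointly continuous and affine in each variable, Ky Fan's inequality [6] resolves this circularity. Theorems for moving cones [1] and for nonordered preferences [12] likewise assume regularity in the whole strategy profile. Under separate continuity, the cones $D_i(f(u,v))$ need not have such regularity. Indeed, the payoff at the unique saddle point of $\lambda\cdot f$ can jump as the weight $\lambda$ moves along a line (Example 5.1). We know of no earlier existence theorem for this situation.

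Our main result, Theorem 4.1, solves (VSP) for bounded, naturally $C$-quasiconvex-quasiconcave, separately $C$-semicontinuous functions. The cones must be pointed, contain $C$, have closed graphs and satisfy
$$(-D_1(z))\cap D_2(z)=\{0\}\quad\text{for all }z.$$
The preferences need not be transitive, and no common weight need exist for different payoffs. The key is Theorem 4.2: for every continuous rule assigning admissible weights to payoffs, some weighted sum has an *exact* saddle point whose payoff is assigned almost that same weight. The reason is that saddle payoffs describe the first-order behaviour of the value of the weighted game. They therefore have a multidimensional intermediate value property, in the spirit of Malý's Darboux theorem for gradients [9].

Section 2 contains definitions and a formula for the variation of the value. Section 3 provides a deformation tool. Section 4 proves the existence results, and Section 5 shows what happens when their hypotheses are relaxed.

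## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the open ball. A cone $C$ is *pointed* if $C\cap(-C)=\{0\}$, and $C^*$ denotes its dual cone. The cone $C=\{0\}$ is allowed.

**Definition 2.1.** ([15, 16]). Let $C\subset\mathbb R^n$ be a closed convex cone. A function $\varphi:U\to\mathbb R^n$ is *naturally $C$-quasiconvex* if
$$\varphi(tu_1+(1-t)u_2)\in \operatorname{co}\{\varphi(u_1),\varphi(u_2)\}-C\qquad (u_1,u_2\in U,\ 0\le t\le1).$$
It is *$C$-lower semicontinuous* if, for all $u_0\in U$ and $r>0$, one has $\varphi(u)\in B(\varphi(u_0),r)+C$ for $u$ near $u_0$.

**Remark 2.1.** Both $C$-convex functions and the $C$-properly quasiconvex functions of [2] are naturally $C$-quasiconvex. If $\varphi$ has the two properties of Definition 2.1, then $\lambda\cdot\varphi$ is quasiconvex and lower semicontinuous for every $\lambda\in C^*$.

A real function on $U\times V$ will be called a *Sion function* if it is quasiconvex and lower semicontinuous in $u$, and quasiconcave and upper semicontinuous in $v$.

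**Theorem 2.1.** ([14]). *Every Sion function $\varphi$ satisfies $\min_u\max_v\varphi=\max_v\min_u\varphi$.*

Suppose that $|f|\le L$, and that $\lambda\cdot f$ is a Sion function for every $\lambda$ in a nonempty open set $\Lambda\subset\mathbb R^n$. Let $w(\lambda)$ be its minimax value. The function $w$ is $L$-Lipschitz. The saddle points of $\lambda\cdot f$ form the set $S(\lambda)=U(\lambda)\times V(\lambda)$, where
$$U(\lambda)=\{u:\lambda\cdot f(u,v)\le w(\lambda)\ \forall v\},\qquad V(\lambda)=\{v:\lambda\cdot f(u,v)\ge w(\lambda)\ \forall u\}$$
are nonempty, compact and convex. The next lemma extends Mills' formula for matrix games [11].

**Lemma 2.1.** *Let $\lambda\in\Lambda$. For every $h\in\mathbb R^n$, the restriction of $h\cdot f$ to $S(\lambda)$ is continuous, quasiconvex and quasiconcave in each variable separately. Its minimax value $g_\lambda(h)$ on $S(\lambda)$ satisfies*
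$$w(\lambda+h)=w(\lambda)+g_\lambda(h)+o(|h|)\qquad(h\to0).$$

*Proof.* Fix $h$, and choose $t_0>0$ with $\lambda+th\in\Lambda$ for $|t|\le t_0$. On $S(\lambda)$ we have $\lambda\cdot f=w(\lambda)$. Hence both $h\cdot f$ and $-h\cdot f$ are Sion functions there, which is the first assertion.

Choose $u\in U(\lambda)$ with $h\cdot f(u,\cdot)\le g_\lambda(h)$ on $V(\lambda)$. For $0<t\le t_0$ choose $v_t\in V(\lambda+th)$. We have $w(\lambda+th)\le(\lambda+th)\cdot f(u,v_t)$ and $\lambda\cdot f(u,v_t)\le w(\lambda)$. Therefore
$$\frac{w(\lambda+th)-w(\lambda)}{t}\le\frac{(\lambda+t_0h)\cdot f(u,v_t)-w(\lambda)}{t_0}.\tag{1}$$
Take $t_j\downarrow0$ along which the left side tends to its upper limit $\ell$, and let $\bar v$ be a cluster point of $(v_{t_j})$. For every $u'\in U$,
$$\lambda\cdot f(u',v_t)\ge w(\lambda)-2tL|h|,$$
so $\bar v\in V(\lambda)$ by upper semicontinuity. Upper semicontinuity in (1) now gives $\ell\le h\cdot f(u,\bar v)\le g_\lambda(h)$.

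Exchanging the players gives the opposite estimate for the lower limit. Thus $g_\lambda(h)$ is the directional derivative of $w$. Since $w$ and $g_\lambda$ are Lipschitz, the convergence is uniform for $|h|=1$. ∎

For a compact metric space $K$, we write $\dim K$ for the large inductive dimension [5]. Thus $\dim\emptyset=-1$, and $\dim K\le k$ means the following: whenever $A\subset O\subset K$ with $A$ closed and $O$ open, there is an open $N$ with $A\subset N\subset\overline N\subset O$ and $\dim\partial N\le k-1$. Compact subsets of $\mathbb R^n$ have dimension at most $n$.

## 3. DEFORMATIONS UNDER POINTWISE FIRST-ORDER CONDITIONS

The derivative in Lemma 2.1 need not depend continuously on $\lambda$, so the usual pseudo-gradient construction is not available. We use instead a notion modelled on the weak slope [3], together with an induction on dimension of the kind used in Michael's selection theorem [10]. In this section $\Omega\subset\mathbb R^m$ is open, $W:\Omega\to\mathbb R$ is continuous, and $c>0$.

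**Definition 3.1.** The function $W$ *descends at rate $c$ in dimension $k$* if the following holds. Let $K$ be a compact metric space with $\dim K\le k$, and let $\gamma:K\to\Omega$ be continuous. Let $0<a<c$, $\varepsilon>0$ and $0<\tau<\operatorname{dist}(\gamma(K),\mathbb R^m\setminus\Omega)$. Then there is a continuous $H:K\times[0,1]\to\Omega$ with $H(s,0)=\gamma(s)$ such that, for all $s,t$,

- (D1) $|H(s,t)-\gamma(s)|\le\tau$;
- (D2) $W(H(s,t))+a|H(s,t)-\gamma(s)|<W(\gamma(s))+\varepsilon$;
- (D3) $W(H(s,1))\le W(\gamma(s))-a\tau$.

If this holds for every $k$, we say that $W$ *descends at rate $c$*.

**Proposition 3.1.** *Suppose that for each $x\in\Omega$ there is a continuous $g_x:\mathbb R^m\to\mathbb R$ which descends at rate $c$ and satisfies $W(x+h)=W(x)+g_x(h)+o(|h|)$. Then $W$ descends at rate $c$.*

The proof uses the following local step.

**Lemma 3.1.** *Under these assumptions, suppose that $W$ descends at rate $c$ in dimension $k-1$. Let $x\in\Omega$ and $0<a<c$. Then every sufficiently small $r>0$ has the following property.*

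*Let $\dim K\le k$, let $\gamma:K\to\Omega$ be continuous, and let $\varepsilon>0$. Let $A\subset O\subset K$, with $A$ closed, $O$ open and $\gamma(O)\subset B(x,r)$. Then there is a continuous $\eta:K\to\Omega$ such that*

- (a) *$\eta=\gamma$ outside $O$, and $\eta(O)\subset B(x,4r)$;*
- (b) *$W(\eta)+a|\eta-\gamma|\le W(\gamma)+\varepsilon$ on $K$;*
- (c) *$W(\eta)\le W(\gamma)-ar/2$ on $A$.*

*Proof.* Fix $b\in(a,c)$ and put $\sigma=(b-a)/8$. Let $r$ be so small that $B(x,4r)\subset\Omega$ and
$$|W(x+h)-W(x)-g_x(h)|\le\sigma r\qquad(|h|<4r).\tag{2}$$
We may assume $\varepsilon\le\sigma r$. Choose an open $N$ with $A\subset N\subset\overline N\subset O$ and $\dim\partial N\le k-1$.

*First we lower $\gamma$ on $\partial N$.* Apply Definition 3.1 to $\gamma|_{\partial N}$ with $b,\varepsilon,r$ in place of $a,\varepsilon,\tau$. By Tietze's theorem, extend the resulting homotopy to $H:K\times[0,1]\to\mathbb R^m$ with $H(\cdot,0)=\gamma$. By compactness of $[0,1]$, there is an open $O'$ with $\partial N\subset O'\subset O$ such that, on $O'\times[0,1]$, we have $|H-\gamma|<2r$ and (D2) holds with $b$.

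Take a continuous $\chi:K\to[0,1]$ equal to $1$ on $\partial N$ and to $0$ outside $O'$. Put $\zeta(s)=H(s,\chi(s))$. Then $\zeta=\gamma$ outside $O$, $\zeta(O)\subset B(x,3r)$, and
$$W(\zeta)+b|\zeta-\gamma|<W(\gamma)+\varepsilon\ \text{ on }K,\qquad W(\zeta)\le W(\gamma)-br\ \text{ on }\partial N.\tag{3}$$

*Next we lower $\zeta$ inside $N$.* By (3), the compact set
$$T=\{s\in\overline N: W(\zeta(s))\ge W(\gamma(s))-br/2\}$$
lies in $N$. Take a continuous $\chi':K\to[0,1]$ equal to $1$ on $T$ and to $0$ outside $N$. Let $G$ be a homotopy given by Definition 3.1 for the function $g_x$, the map $\zeta-x$ and the parameters $b,\sigma r,r$. Put $\eta(s)=x+G(s,\chi'(s))$.

Property (a) follows from (D1). Outside $N$ we have $\eta=\zeta$, so (b) holds there. On $N$, (2) and (D2) give
$$W(\eta)\le W(\zeta)-b|\eta-\zeta|+3\sigma r.$$
On $T$, (2) and (D3) give $W(\eta)\le W(\zeta)-br+2\sigma r$. Together with (3) and the definition of $T$, these inequalities show that on $N$
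$$W(\gamma)-W(\eta)\ge bM-4\sigma r,\qquad\text{where } M=\max\{|\eta-\gamma|,\,r/2\}.$$
Since $4\sigma r\le(b-a)M$, the right side is at least $aM$. This proves (b) and (c). ∎

*Proof of Proposition 3.1.* We argue by induction on $k$, the case $k=-1$ being trivial. Let $K,\gamma,a,\varepsilon,\tau$ be given. Fix $b\in(a,c)$ and $\delta>0$ with $3\delta<\varepsilon$ and $4\delta\le(b-a)\tau$.

The set $Q=\{y:\operatorname{dist}(y,\gamma(K))\le\tau\}$ is a compact subset of $\Omega$. Cover it by balls $B(x_i,r_i/2)$, $1\le i\le p$, with $r_i$ so small that:

- Lemma 3.1 applies at $x_i$ with $b$ in place of $a$;
- $B(x_i,4r_i)\subset\Omega$, and the oscillation of $W$ on this ball is at most $\delta$;
- $8ar_i\le\delta$.

Extend $(x_i,r_i)$ periodically to all $i\ge1$.

Starting with $\gamma_0=\gamma$, we construct maps $\gamma_j$ and write $\Delta_j=W(\gamma)-W(\gamma_j)$. The map $\gamma_j$ is obtained from $\gamma_{j-1}$ by Lemma 3.1, applied with $x_j$, $r_j$, $b$, the error $2^{-j}\delta$, and the sets
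$$A_j=\{s:|\gamma_{j-1}(s)-x_j|\le r_j/2,\ \Delta_{j-1}(s)\le a\tau+\delta\},$$
$$O_j=\{s:|\gamma_{j-1}(s)-x_j|<r_j,\ \Delta_{j-1}(s)<a\tau+2\delta\}.$$
By (a) and the bound on the oscillation, $\Delta_j<a\tau+3\delta$ for all $j$. Summing (b), we get
$$b\sum_{l=i+1}^{j}|\gamma_l-\gamma_{l-1}|\le\Delta_j-\Delta_i+\delta\qquad(0\le i\le j).\tag{4}$$
Hence, for each $s$, the polygon $\gamma_0(s),\gamma_1(s),\dots$ has length at most $(a\tau+4\delta)/b\le\tau$. It converges to a point of some $B(x_i,r_i/2)$, and so $\Delta_j(s)$ converges too.

Suppose that $\Delta_j(s)\le a\tau+\delta$ for all $j$. Then $s\in A_j$ for all large $j\equiv i \pmod p$. By (c), $\Delta_j(s)-\Delta_{j-1}(s)\ge br_i/2$ for these $j$, contradicting convergence. So the open sets $\{\Delta_j>a\tau+\delta\}$ cover $K$. By compactness and (4), there is $J\ge 1$ with $\Delta_J>a\tau$ on $K$.

Let $H(s,\cdot)$ be piecewise affine with $H(s,j/J)=\gamma_j(s)$. Then (D1) and (D3) hold. A point $y$ of the $j$-th edge either equals $\gamma_{j-1}(s)$ or lies with it in $B(x_j,4r_j)$. Using (4), we obtain
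$$W(y)+a|y-\gamma(s)|\le W(\gamma_{j-1}(s))+a|\gamma_{j-1}(s)-\gamma(s)|+2\delta\le W(\gamma(s))+3\delta,$$
which gives (D2). ∎

## 4. EXISTENCE RESULTS FOR VECTOR SADDLE POINTS: A SELF-CONSISTENT WEIGHT APPROACH

The main result of the paper is the following.

**Theorem 4.1.** *Let $U,V$ be nonempty compact convex subsets of Hausdorff topological vector spaces. Let $C\subset\mathbb R^n$ be a closed convex cone, and let $f:U\times V\to\mathbb R^n$ be bounded. Assume that:*

- (i) *for all $u,v$, the functions $f(\cdot,v)$ and $-f(u,\cdot)$ are naturally $C$-quasiconvex and $C$-lower semicontinuous;*
- (ii) *$D_1$ and $D_2$ have closed graphs, and their values are pointed convex cones containing $C$;*
- (iii) *$(-D_1(z))\cap D_2(z)=\{0\}$ for every $z\in\mathbb R^n$.*

*Then (VSP) has a solution.*

We deduce it from an approximate fixed point theorem for saddle payoffs.

**Theorem 4.2.** *Let $U,V$ be as above and let $f:U\times V\to\mathbb R^n$ be bounded. Let $\Lambda\subset\mathbb R^n$ be an open set such that $\lambda\cdot f$ is a Sion function for every $\lambda\in\Lambda$. For every continuous $\rho:\mathbb R^n\to\Lambda$ and every $\varepsilon>0$, there are $\lambda\in\Lambda$ and a saddle point $(u,v)$ of $\lambda\cdot f$ such that*
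$$|\lambda-\rho(f(u,v))|<\varepsilon.$$

We keep the notation of Section 2. The next lemma connects the game with Section 3. The set $f(S(\lambda))$ need not be convex, so the direction of descent has to vary with the point.

**Lemma 4.1.** *Let $\lambda\in\Lambda$, $z\in\mathbb R^n$ and $c>0$. If $|f-z|\ge c$ on $S(\lambda)$, then $g(h)=g_\lambda(h)-z\cdot h$ descends at rate $c$ on $\mathbb R^n$.*

*Proof.* Put $F=f-z$, so that $g(h)$ is the value of $h\cdot F$ on $S(\lambda)$. Let $K,\gamma,a,\varepsilon,\tau$ be given. Fix $b\in(a,c)$ and $0<\delta<\min\{\varepsilon,(b-a)\tau\}$.

An optimal first-player strategy for $\gamma(s_0)\cdot F$ remains $\delta$-optimal for $\gamma(s)\cdot F$ when $s$ is near $s_0$. A finite partition of unity and quasiconvexity therefore give a polytope $P=\operatorname{co}\{u_1,\dots,u_p\}\subset U(\lambda)$ and a continuous map $s\mapsto u(s)\in P$ with
$$\gamma(s)\cdot F(u(s),v)\le g(\gamma(s))+\delta\qquad(s\in K,\ v\in V(\lambda)).\tag{5}$$

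Fix $u\in P$. By Lemma 2.1, $(e,v)\mapsto-e\cdot F(u,v)$ is a Sion function on $\{|e|\le1\}\times V(\lambda)$. Its value is $\max_v(-|F(u,v)|)\le-c$. So there is $e_u$ with $|e_u|\le1$ and $e_u\cdot F(u,\cdot)\ge c$ on $V(\lambda)$.

We claim that $e_u\cdot F>b$ on $N\times V(\lambda)$ for some neighborhood $N$ of $u$ in $P$. Given $v\in V(\lambda)$, continuity in the first variable yields $\theta\in(0,1]$ with
$$e_u\cdot F(u+\theta(u_i-u),v)>b\qquad(1\le i\le p).$$
These inequalities persist for $v'\in V(\lambda)$ near $v$. By quasiconcavity in the first variable, $e_u\cdot F(\cdot,v')>b$ on $u+\theta(P-u)$. This set is a neighborhood of $u$ in $P$, because $P$ is a polytope. Compactness of $V(\lambda)$ proves the claim.

A partition of unity on $P$ now gives a continuous $e:P\to\{|e|\le1\}$ with $e(u)\cdot F(u,v)>b$ on $P\times V(\lambda)$. Put $H(s,t)=\gamma(s)-t\tau e(u(s))$. By (5),
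$$g(H(s,t))\le\max_{v\in V(\lambda)}H(s,t)\cdot F(u(s),v)\le g(\gamma(s))+\delta-bt\tau .$$
Properties (D1)–(D3) follow. ∎

*Proof of Theorem 4.2.* Suppose the conclusion fails for some $\varepsilon>0$. Let $|f|\le L$ and $R=L+2$. Choose $c>0$ such that $|\rho(z)-\rho(z')|<\varepsilon/2$ whenever $|z|,|z'|\le R+1$ and $|z-z'|<c$. On the open set
$$\Omega=\{(\lambda,\mu,z)\in\Lambda\times\Lambda\times\mathbb R^n:\ |z|<R+1,\ |\lambda-\rho(z)|<\varepsilon/2\}$$
define
$$W(\lambda,\mu,z)=w(\lambda)-w(\mu)-z\cdot(\lambda-\mu).$$

Let $(\lambda,\mu,z)\in\Omega$. Then $|f-z|\ge c$ on $S(\lambda)$, since a point of $S(\lambda)$ violating this would satisfy the conclusion of the theorem. By Lemma 2.1, the increment of $W$ in the direction $(h,h',\zeta)$ is
$$\big[g_\lambda(h)-z\cdot h\big]-\big[g_\mu(h')-z\cdot h'\big]-\zeta\cdot(\lambda-\mu)+o(|(h,h',\zeta)|).$$
The first bracket descends at rate $c$ by Lemma 4.1, and the next two terms do not involve $h$. Moving only $h$, we see that the sum of these three terms descends at rate $c$. By Proposition 3.1, so does $W$.

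Take $K=\{z:|z|\le R\}$ and $\gamma(z)=(\rho(z),\rho(z),z)$. Then $W\circ\gamma=0$. Definition 3.1, with a small $\tau\le1$, provides a continuous map $z\mapsto(\lambda(z),\mu(z),y(z))\in\Omega$ on which $W<0$ and $|y(z)-z|\le1$. Put $d(z)=\lambda(z)-\mu(z)$. Then $d(z)\ne0$ and
$$y(z)\cdot d(z)>w(\lambda(z))-w(\mu(z))\ge-L|d(z)|.$$
By Brouwer's theorem there is $z\in K$ with $z=-R\,d(z)/|d(z)|$. At this point
$$y(z)\cdot d(z)\le(1-R)|d(z)|=-(L+1)|d(z)|,$$
a contradiction. ∎

*Proof of Theorem 4.1.* Let $\Sigma(z)$ be the compact set of unit vectors in $D_1(z)\cup D_2(z)$, and put
$$\Lambda(z)=\{\lambda:\lambda\cdot d>0\ \text{ for all }d\in\Sigma(z)\}.$$
Pointedness and (iii) imply $0\notin\operatorname{co}\Sigma(z)$. Thus the convex set $\Lambda(z)$ is nonempty. It lies in $\Lambda:=\operatorname{int}C^*$, because $C\subset D_1(z)$. The graph of $z\mapsto\Lambda(z)$ is open, because the graphs of $D_1,D_2$ are closed and the unit sphere is compact.

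A partition of unity gives a continuous $\rho$ with $\rho(z)\in\Lambda(z)$ for all $z$. By compactness, there is $\varepsilon>0$ with $B(\rho(z),\varepsilon)\subset\Lambda(z)$ whenever $|z|\le L$.

By (i) and Remark 2.1, Theorem 4.2 applies. It gives a saddle point $(u_0,v_0)$ of $\lambda\cdot f$ with $\lambda\in\Lambda(z_0)$, where $z_0=f(u_0,v_0)$. So, for all $u$ and $v$,
$$\lambda\cdot(f(u,v_0)-z_0)\ge0\ge\lambda\cdot(f(u_0,v)-z_0).$$
Since $\lambda$ is strictly positive on the nonzero vectors of $D_1(z_0)$ and $D_2(z_0)$, the pair $(u_0,v_0)$ solves (VSP). ∎

Taking $C=\{0\}$ gives a result on mixed strategies.

**Corollary 4.1.** *Let $A,B$ be nonempty compact metric spaces, and let $\varphi:A\times B\to\mathbb R^n$ be bounded and separately continuous. Let $D_1=D_2$ have a closed graph and pointed convex cones as values. Then (VSP) has a solution for the expected payoff $f(u,v)=\iint\varphi\,du\,dv$ on Borel probability measures.*

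*Proof.* The function $\varphi$ is Borel. By Fubini's theorem and dominated convergence, $f$ is affine and weak\* continuous in each variable. Apply Theorem 4.1. ∎

The payoff space may be infinite dimensional if the payoffs form a relatively compact set.

**Corollary 4.2.** *Let $Z$ be a Banach space, $C\subset Z$ a convex cone, and $f:U\times V\to Z$ a function with relatively compact range. Assume that $\ell\circ f$ is a Sion function for every $\ell\in C^*$. Let $D_1(z),D_2(z)$ be cones containing $C$. Assume that each point of $Z$ has a neighborhood $N$ and a functional $\ell\in Z^*$ with $\ell(d)\ge\|d\|$ for all $z\in N$ and $d\in D_1(z)\cup D_2(z)$. Then (VSP) has a solution.*

*Proof.* The weak and norm topologies agree on $Q=\overline{f(U\times V)}$. Hence there are an operator $T=(\ell_1,\dots,\ell_n):Z\to\mathbb R^n$ and open sets $O_1,\dots,O_m$ covering $T(Q)$, with $m\le n$, such that $\ell_i$ satisfies the stated inequality for $z\in Q\cap T^{-1}(O_i)$.

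Let $\Delta$ be the convex hull of the first $m$ coordinate vectors. A partition of unity on $T(Q)$ subordinate to the $O_i$ extends to a continuous $\rho:\mathbb R^n\to\Delta$. Choose $\varepsilon>0$ with $\varepsilon\|T\|<1$, and put $\Lambda=\Delta+B(0,\varepsilon)$. Then $\lambda\cdot T\in C^*$ for $\lambda\in\Lambda$, so Theorem 4.2 applies to $Tf$. It gives $\lambda$ and a saddle point of $\lambda\cdot Tf$, with payoff $z_0\in Z$, such that
$$\lambda\cdot Td\ge(1-\varepsilon\|T\|)\|d\|\qquad\text{for }d\in D_1(z_0)\cup D_2(z_0).$$
This saddle point solves (VSP). ∎

For two criteria, the error $\varepsilon$ can be removed. The argument adapts the classical proof that derivatives have connected graphs [8].

**Proposition 4.1.** *In Theorem 4.2, suppose that $n=2$, that $\Lambda$ is invariant under positive scalars, and that $\rho$ does not vanish. Then some $(u,v)$ belongs to $S(\rho(f(u,v)))$. Equivalently, (VSP) has a weak solution for the half-planes $D_1(z)=D_2(z)=\{d:\rho(z)\cdot d\ge0\}$.*

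*Proof.* Put $\lambda_\theta=(\cos\theta,\sin\theta)$ and $\lambda'_\theta=(-\sin\theta,\cos\theta)$. Write $\rho(z)=|\rho(z)|\lambda_{\Theta(z)}$ with $\Theta$ continuous, and let $[\theta_0,\theta_1]=\Theta(\{|z|\le L\})$. The function $\omega(\theta)=w(\lambda_\theta)$ is defined near this interval.

By Lemma 2.1, the set $I(\theta)=\lambda'_\theta\cdot f(S(\lambda_\theta))$ is an interval containing both one-sided derivatives $\omega'_\pm(\theta)$. Define the continuous function
$$T(\theta,y)=\Theta\big(\omega(\theta)\lambda_\theta+y\lambda'_\theta\big)-\theta.$$
It suffices to find a zero of $T$ with $y\in I(\theta)$. Suppose there is none. Then $T(\theta,\cdot)$ has a constant sign $\sigma(\theta)$ on $I(\theta)$, with $\sigma(\theta_0)=1$ and $\sigma(\theta_1)=-1$.

By Rolle's argument, the difference quotient of $\omega$ over any subinterval lies in $I(\theta)$ for some interior point $\theta$. Let such subintervals shrink to an endpoint. It follows that if $\sigma$ is constant on an open interval, it has the same value at both endpoints.

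Let $E$ be the nonempty closed set of points of $[\theta_0,\theta_1]$ at which $\sigma$ is not locally constant. The function $T(\theta,\omega'_+(\theta))$ is of Baire class one, so its restriction to $E$ has a point of continuity. Thus $\sigma$ is constant on $E\cap J$, for some relatively open interval $J$ meeting $E$. Every point of $J\setminus E$ is joined to $E\cap J$ by an interval whose interior misses $E$. Hence $\sigma$ is constant on $J$, contradicting $E\cap J\neq\emptyset$. ∎

**Remark 4.1.** For a single fixed pointed cone, Theorem 4.1 reduces to Sion's theorem for one weighted sum. In general the sets $\Lambda(z)$ have no common point. For example, Corollary 4.1 applies to $D_i(z)=\{d:\rho(z)\cdot d\ge\varepsilon|d|\}$, with $\rho$ an arbitrary continuous vector field and $\varepsilon>0$. We do not treat noncompact strategy sets or the Brézis–Nirenberg–Stampacchia condition considered in [2].

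**Remark 4.2.** The proof of Theorem 4.2 applies unchanged to any Lipschitz, everywhere differentiable $w:\Lambda\to\mathbb R$, with $\{\nabla w(\lambda)\}$ in place of $f(S(\lambda))$. It gives $\inf_\lambda|\lambda-\rho(\nabla w(\lambda))|=0$ for every continuous $\rho:\mathbb R^n\to\Lambda$. The use of the doubled function $W$ was suggested by the theory of generating functions [17].

## 5. NONEXISTENCE RESULTS

We first show that the opposition of interests in (iii) cannot be dropped.

**Theorem 5.1.** *Suppose that a nonzero vector $e$ belongs to $(-D_1(z))\cap D_2(z)$ for all $z$ in a nonempty open set. Then there are compact convex sets $U,V$ and a bounded function $f$, affine and continuous in each variable, for which (VSP) has no solution.*

*Consequently, for constant closed convex pointed cones $D_1,D_2$, problem (VSP) is solvable for all such $U,V,f$ if and only if $(-D_1)\cap D_2=\{0\}$.*

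Let $P$ be the closed unit ball of $L^2(0,1)$ with its weak topology. Put $\alpha(\xi)=(1-\xi)/2$ and
$$\Phi(p,q)=\frac12+\frac14\int_0^1\big(\xi\,pq+\alpha p+\alpha q\big)\,d\xi\qquad(p,q\in P).$$
This function is symmetric, takes values in $[0,1]$, and is affine and continuous in each variable.

**Lemma 5.1.** *There is no pair $(p,q)$ such that $p$ maximizes $\Phi(\cdot,q)$ and $q$ maximizes $\Phi(p,\cdot)$.*

*Proof.* Suppose $(p,q)$ is such a pair. Since $\alpha/\xi\notin L^2$, the functions $\xi q+\alpha$ and $\xi p+\alpha$ are nonzero. Hence $\|p\|=\|q\|=1$ and
$$\xi q+\alpha=sp,\qquad \xi p+\alpha=tq$$
for some $s,t>0$. By symmetry assume $s\le t$, and put $m=\sqrt{st}$. Eliminating $p$ gives $(m^2-\xi^2)q=(s+\xi)\alpha$.

If $m<1$, then $q$ has a pole at $m$, so $q\notin L^2$. If $m\ge1$, then $0\le q\le\alpha/(m-\xi)\le1/2$, contradicting $\|q\|=1$. ∎

*Proof of Theorem 5.1.* Take $U=V=P$ and $f=z_*+\delta\Phi e$. Here $z_*$ lies in the given open set, and $\delta>0$ is so small that all values of $f$ lie in it. Any increase of $\Phi$ is an improvement for either player, so Lemma 5.1 excludes a solution. The last assertion follows by combining this with Theorem 4.1 for $C=\{0\}$. ∎

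Half-spaces lie on the boundary between Theorems 4.1 and 5.1. The next example shows that Proposition 4.1 does not extend to three criteria.

**Example 5.1.** Let $U=V=\{x\in\ell^2:x_k\ge0,\ \|x\|\le1\}$ with the weak topology, and let
$$f(u,v)=\Big(\sum_k2^{-k}(u_k^2-v_k^2),\ \ -2\sum_k2^{-k}(u_k-v_k),\ \ \langle u,v\rangle\Big).$$
This function is bounded, separately continuous and $C$-convex-concave for $C=\mathbb R_+\times\{0\}\times\{0\}$.

For the weight $(1,t,0)$, the only saddle point is $(x,x)$, where $x$ is the minimizer of $\sum2^{-k}(x_k^2-2tx_k)$ on $U$. If $t\le0$, then $x=0$. If $t>0$, then $\|x\|=1$, since otherwise a coordinate $x_k<t$ could be increased. So the third payoff is $0$ for $t\le0$ and $1$ for $t>0$. In particular, $\lambda\mapsto f(S(\lambda))$ does not have a closed graph.

Now take $\rho(z)=(1,\tfrac12-z_3,0)$. A saddle point with weight exactly $\rho(f(u,v))$ would require $t=\tfrac12-f_3$, which is impossible in both cases. Thus Theorem 4.2 fails with zero error. Equivalently, (VSP) has no weak solution for $D_1(z)=D_2(z)=\{d:\rho(z)\cdot d\ge0\}$.

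Finally, natural quasiconvexity cannot be replaced by its componentwise counterpart, even for the constant Pareto cone. Recall that $\varphi$ is *semistrictly quasiconvex* if $\varphi(u_1)<\varphi(u_0)$ implies $\varphi<\varphi(u_0)$ on the open segment between $u_0$ and $u_1$.

**Theorem 5.2.** *There are compact convex sets $U,V$ and bounded, separately continuous Sion functions $f_1,f_2$, semistrictly quasiconvex in $u$ and semistrictly quasiconcave in $v$, such that (VSP) has no solution for $f=(f_1,f_2)$ and $D_1=D_2=\mathbb R^2_+$.*

*Proof.* Let
$$U=V=\{(a,r,rp):0\le a\le2,\ 0\le r\le1,\ p\in P\},$$
a weakly compact convex subset of $\mathbb R^2\times L^2$. For $u=(a,r,rp)$ and $v=(b,s,sq)$, put $\Psi(u,v)=rs\,\Phi(p,q)\in[0,1]$. By the formula for $\Phi$, this function is well defined, and is affine and continuous in each of $u$ and $v$. Define
$$f_1=2\sqrt{b(r+\Psi)}-b+\frac s2,\qquad f_2=a-2\sqrt{a(s+\Psi)}-\frac r2 .$$
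The function $f_1$ is concave in $v$. In $u$, it is either constant or a strictly increasing function of an affine function. Since $f_2(u,v)=-f_1(v,u)$, both functions have the required properties, and the game is symmetric.

Suppose that $(u,v)$ is a solution. The variable $a$ occurs only in $f_2$, so it minimizes $f_2$, and $a=s+\Psi$. Similarly $b=r+\Psi$.

If $r=0$, then $b=0$ and $f_1(\cdot,v)$ is constant, while passing to $(a,1,0)$ lowers $f_2$. Hence $r>0$, and by symmetry $s>0$.

Suppose that $\Phi(p',q)>\Phi(p,q)$ for some $p'\in P$. Choose $r'\in(0,r)$ with
$$r'\big(1+s\Phi(p',q)\big)=r\big(1+s\Phi(p,q)\big).$$
Put $\Psi'=r's\,\Phi(p',q)=\Psi+r-r'$ and $u'=(s+\Psi',r',r'p')\in U$. Then
$$f_1(u',v)=f_1(u,v),\qquad f_2(u',v)=f_2(u,v)-\frac{r-r'}2,$$
contrary to (VSP). So $p$ maximizes $\Phi(\cdot,q)$. By symmetry $q$ maximizes $\Phi(p,\cdot)$, which contradicts Lemma 5.1. ∎

## 6. CONCLUSION

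For bounded, naturally quasiconvex-quasiconcave payoffs in $\mathbb R^n$ on compact convex sets, separate semicontinuity remains sufficient when the ordering cones vary with the payoff. The cones must be pointed, contain the reference cone, have closed graphs and express opposed interests. The counterexamples show that none of opposition, pointedness and natural quasiconvexity can simply be omitted. We leave open whether Theorem 4.1 holds for cones depending on the strategies as well as on the payoff, and whether boundedness of $f$ is needed.
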